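# Global Convergence of Higher-Order Replicator Dynamics in Contractive Games: Nonlinear Realization of Passive Predictors and a No-Regret Converse

Claude

*Autonomous unpublished manuscript*

**Abstract**—Payoff-based higher-order replicator dynamics place a linear predictor next to the integrator of the replicator dynamics (RD). Passivity of the predictor is known to govern local convergence in contractive games. We show that this local theory becomes global once the nonlinear terms are suitably chosen. For a strictly passive predictor, we add a leakage that acts only when payoff differences exceed an explicit threshold. Every trajectory then converges to a Nash equilibrium in every continuous contractive game, even when equilibria are non-unique or on the boundary. Below the threshold, this covers the unmodified dynamics. A second realization, with the original order and linearization, does the same for every nonzero passive predictor. Started at rest, both earn at least as much as RD against every payoff signal.

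We also prove a converse for smooth time-invariant learning models of any order, with stable auxiliary states and positively correlated slow motion. No regret forces the linearization to be that of a mirror dynamics plus a passive predictor. If the model returns to rest when payoffs vanish, it has no regret exactly when it dominates a mirror dynamics. Every steep mirror dynamics with a smooth family of strictly passive predictors occurs in this way.

**Index Terms**—Replicator dynamics, passivity, contractive games, regret, learning in games.

## I. Introduction

In a population game, payoffs are determined by how the population is spread over the strategies, and a learning model turns these payoffs back into a population state [1]. One wants to know when this loop reaches a Nash equilibrium. The usual test class is that of contractive games [2], which contains zero-sum games and congestion games with nondecreasing costs. The replicator dynamics (RD) fail this test, since they cycle in Rock–Paper–Scissors.

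Fox and Shamma [3] analyzed the loop by passivity. That approach was later extended to discounted scores [4] and connected to finite regret [5]. The cycles of RD can be damped by auxiliary states, driven either by payoffs [6] or by strategies [7].

Abdelraouf, Gupta, and Shamma [8] considered a general payoff-driven predictor $h(s)$, so that the strategy is the softmax of $(1/s+h(s))p$. They proved local convergence to an isolated interior equilibrium when $h$ is strictly passive, and global convergence in symmetric strictly contractive matrix games. They left global convergence beyond that case open. They later showed that passivity is necessary for local stability in all contractive games [9]. Results on rewards follow the same pattern. Abdelraouf and Shamma [10] proved that every stable passive predictor outperforms RD locally, and proved this globally for a first-order predictor. The difficulty in both problems is that the gain of the softmax varies along a trajectory, and a varying gain need not preserve passivity.

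This paper asks which local behaviors are compatible with global guarantees. It makes three contributions.

1. **Global convergence (Section IV).** Every nonzero, strictly proper, passive predictor has an explicit nonlinear realization that dominates RD and converges in every continuous contractive game. For strictly passive predictors, one leakage term suffices. It vanishes when payoff differences are below a threshold that depends only on $h$, so at small learning rates the result applies to the dynamics of [8] themselves. We claim nothing about the unmodified dynamics above this threshold.

2. **A converse (Section V).** Consider any smooth time-invariant model with stable auxiliary states and positively correlated slow motion. If it has no regret, its slow motion is a mirror dynamics and the rest of its linearization is passive. If it also returns to rest under zero payoffs, it dominates that mirror dynamics, and its worst-case regret is exactly the Bregman divergence. In this class, the dominance phenomenon of [10] is therefore equivalent to no regret.

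3. **Synthesis (Section VI).** These necessary conditions on the linearization become sufficient when the regularizer is steep and passivity is strict. For the stable scalar predictors of [8] and at least three strategies, we obtain an exact equivalence with passivity.

Several ideas come from earlier work. Trading a passivity margin against the logarithmic variation of a gain goes back to Freedman and Zames [11]. Signal-dependent leakage is used in adaptive control [12]. Placing a gain and its transpose on the two sides of a passive block is standard [13]. Our cycle argument adapts Clausius' argument in thermodynamics, which underlies dissipativity theory [14]; a related derivation of a potential from path independence appears in [15]. The closest result on convergence with non-unique and boundary equilibria is due to Orabona [16], who treats optimistic multiplicative weights in smooth convex–concave problems. His boundary argument serves the same purpose as our Lemma 1.

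## II. Notations

We write $\Delta_n$ for the probability simplex, $\mathrm{Int}(\Delta_n)$ for its relative interior, and $\mathcal Z=\{v:\mathbf 1^\top v=0\}$. Gradients and Hessians on $\mathrm{Int}(\Delta_n)$ are taken along $\mathcal Z$. Norms are Euclidean unless indicated, vector inequalities are componentwise, and smooth means $C^\infty$. Set
$$\sigma(r)_i=\frac{e^{r_i}}{\sum_l e^{r_l}},\qquad Q(y)=\mathrm{diag}(y)-yy^\top,\qquad \mathrm{osc}(v)=\max_i v_i-\min_i v_i .$$
The relative entropy $D(\bar x\|y)=\sum_i\bar x_i\log(\bar x_i/y_i)$ is at least $\frac12\|\bar x-y\|^2$ and tends to zero as $y\to\bar x$.

## III. Preliminaries

### A. Replicator dynamics and higher-order variants

A *predictor* is a real-rational, strictly proper function $h\not\equiv0$. Let $(A,B,C)$ be a minimal realization. Written strategy by strategy, the dynamics of [8] are
$$\dot r=p,\qquad \dot\xi_i=A\xi_i+Bp_i,\qquad m_i=C\xi_i,\qquad x=\sigma(r+m).\tag{1}$$
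The signal $y=\sigma(r)$ is what standard RD would play against the same payoffs. With $\pi_i=p_i-y^\top p$, it satisfies
$$\dot y_i=y_i\pi_i,\qquad \frac{d}{dt}D(\bar x\|y)=p^\top(y-\bar x)\quad\text{for all }\bar x\in\Delta_n.\tag{2}$$
The *rest states* are the pairs $(y,\xi)=(y,0)$ with $y\in\mathrm{Int}(\Delta_n)$. The *local response* at a rest state is the transfer matrix of the linearization from $p$ to $x$. For (1) it is
$$\big(1/s+h(s)\big)\,Q(y).\tag{3}$$

Now let $\psi$ be smooth on $\mathrm{Int}(\Delta_n)$ with $\nabla^2\psi\succ0$, and extend it to $\Delta_n$ by lower semicontinuity. Its Bregman divergence is
$$D_\psi(\bar x,y)=\psi(\bar x)-\psi(y)-(\bar x-y)^\top\nabla\psi(y).$$
We call $\psi$ *steep* if $\nabla\psi$ maps onto $\mathcal Z$.

The *mirror dynamics* of $\psi$ started at $y_0$ integrate $\dot r=p$ from $r(0)=\nabla\psi(y_0)$ and play a maximizer of $r^\top x-\psi(x)$ [17]. Negative entropy gives RD. By the chain rule for the maximum value $\psi^*(r)$, the reward accumulated up to time $T$ is
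$$\psi^*(r(T))-\psi^*(r(0))=\sup_{\bar x\in\mathrm{Int}(\Delta_n)}\Big\{\int_0^T p^\top\bar x\,dt-D_\psi(\bar x,y_0)\Big\}.\tag{4}$$

### B. Population games

A game is a continuous map $F:\Delta_n\to\mathbb R^n$, and the loop is closed by $p=F(x)$. If solutions are not unique, our statements apply to each of them. Let $\phi_i(y)=F_i(y)-y^\top F(y)$. A state $x^*$ is a Nash equilibrium if $\phi(x^*)\le0$, and one always exists [1].

**Definition 1 (Contractive game [2]).** The game $F$ is contractive if $(x-y)^\top(F(x)-F(y))\le0$ for all $x,y\in\Delta_n$.

In a contractive game, every Nash equilibrium satisfies
$$F(x)^\top(x-x^*)\le F(x^*)^\top(x-x^*)\le0.\tag{5}$$

### C. Passivity and regret

**Definition 2 (Passivity).** A predictor is *passive* if it is analytic with nonnegative real part on $\mathrm{Re}\,s>0$. It is *strictly passive with margin* $\alpha>0$ if $h(s-\alpha)$ is passive. A stable transfer matrix $H$ is passive if $H(j\omega)+H(j\omega)^*\succeq0$ for all real $\omega$.

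Apply the positive real lemma [18, Lemma 6.2] to $h(s-\alpha)$, with $\alpha=0$ if $h$ is merely passive. It lets us choose coordinates, fixed from now on, in which
$$C=B^\top,\qquad A+A^\top\preceq-2\alpha I.\tag{6}$$
Then $\gamma:=\lim_{s\to\infty}sh(s)=\|B\|^2>0$.

**Definition 3 (Regret and dominance [5], [10]).** Payoff signals are bounded and piecewise continuous. Let
$$\mathrm{Reg}_T(\bar x)=\int_0^Tp^\top(\bar x-x)\,dt .$$
A model has *no regret* if $\limsup_{T\to\infty}\mathrm{Reg}_T(\bar x)/T\le0$ for every signal, every $\bar x\in\Delta_n$, and every initial rest state. It *dominates* another model if, whenever both start at rest at the same strategy, its reward $\int_0^Tp^\top x\,dt$ is at least as large for every signal and every $T$.

We use Barbalat's lemma [18, Lemma 8.2] in two forms. An integrable, uniformly continuous function tends to zero. A uniformly continuous derivative of a convergent function also tends to zero. Along a bounded solution of an autonomous equation with a continuous right-hand side on a closed set, every continuous function of the state is uniformly continuous in time.

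The next lemma handles non-unique and boundary equilibria.

**Lemma 1.** Let $F$ be contractive, let $p=F(x)$ for a continuous path $x(t)\in\Delta_n$, and let $y$ solve (2) from an interior point. Suppose that, for all large $t$,
$$x\le2y,\qquad \dot E\le p^\top(x-y)$$
for some $C^1$ function $E(t)\ge0$. If $E\to0$, $x-y\to0$, and $\dot y\to0$, then $x(t)$ converges to a Nash equilibrium.

*Proof.* Let $\bar y$ be a limit point of $y(t)$. Put $J=\{i:\phi_i(\bar y)>0\}$ and $V=D(\bar y\|y)+E$. Then $\liminf_{t\to\infty}V=0$.

Since $F$ is continuous and $x-y\to0$, there is $\delta>0$ such that $\pi_i\ge\phi_i(\bar y)/2$ for all $i\in J$ at all large times with $V\le\delta$. At such times, (2) and contractiveness give
$$\dot V\le F(x)^\top(x-\bar y)\le F(\bar y)^\top(x-\bar y)=\sum_ix_i\phi_i(\bar y)\le4\sum_{i\in J}\dot y_i.\tag{7}$$
At the same times, $y_i=\dot y_i/\pi_i\le2\dot y_i/\phi_i(\bar y)$ for $i\in J$, and this upper bound tends to zero.

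Fix $0<\varepsilon<\delta/2$. Choose $t_0$ with $V(t_0)\le\varepsilon$, so large that (7) and $4\sum_{i\in J}y_i\le\varepsilon$ hold whenever $t\ge t_0$ and $V(t)\le\delta$. As long as $V\le\delta$ on $[t_0,t]$, integrating (7) gives $V(t)\le2\varepsilon<\delta$. By continuity, $V\le2\varepsilon$ for all $t\ge t_0$.

Hence $V\to0$, so $y$ and $x$ converge to $\bar y$. If $J$ contained an index $i$, then $y_i$ would grow exponentially forever by (2). Therefore $J$ is empty and $\bar y$ is a Nash equilibrium. ∎

## IV. Global Convergence of Higher-Order Replicator Dynamics in Contractive Games

### A. Strictly passive predictors

Let $h$ have margin $\alpha>0$, and set $K=1+2\gamma$. We add to (1) a leakage that acts when payoff differences are large:
$$\begin{aligned}
&\dot r=p,\qquad \dot\xi_i=(A-\mu I)\xi_i+Bp_i,\qquad m_i=C\xi_i,\qquad x=\sigma(r+m),\\
&\mu=\max\{0,\;K\,\mathrm{osc}(p)-\alpha\}.
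\end{aligned}\tag{8}$$
Near an interior Nash equilibrium $\mu=0$, so (8) coincides there with (1).

**Theorem 1.** If $h$ is strictly passive, then:

1. The dynamics (8) dominate RD. In particular, $\mathrm{Reg}_T(\bar x)\le D(\bar x\|y(0))$ from every rest state.
2. In every contractive game and from every initial state, $x(t)$ converges to a Nash equilibrium.

*Proof.* Payoffs are bounded in both parts, so solutions exist for all time. Write $\lambda=\mathrm{osc}(p)$ and $\nu=\alpha+\mu=\max\{\alpha,K\lambda\}$.

*Step 1: The prediction is bounded.* For $e=\xi_i-\xi_l$, (6) gives
$$\tfrac12\tfrac{d}{dt}\|e\|^2\le-\nu\|e\|^2+\sqrt\gamma\,\lambda\|e\|\le-\nu\|e\|\big(\|e\|-\sqrt\gamma/K\big).$$
Thus $\|e(t)\|\le\sqrt\gamma/K+\exp(-\alpha t)\|e(0)\|$. Since $\gamma/K<1/2$, we have $\mathrm{osc}(m)\le\log2$ for all large $t$, and for all $t$ if $\xi(0)=0$. At those times,
$$x^\theta:=\sigma(r+\theta m)\le2y\qquad\text{for }0\le\theta\le1.\tag{9}$$

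*Step 2: A storage function.* Define
$$\tilde\xi_i=\xi_i-\sum_ly_l\xi_l,\qquad E=\tfrac12\sum_iy_i\|\tilde\xi_i\|^2 .$$
Because $\sum_iy_i\tilde\xi_i=0$ and $\pi_i\le\lambda$,
$$\begin{aligned}
\dot E&=\sum_iy_i\tilde\xi_i^\top\big((A-\mu I)\tilde\xi_i+Bp_i\big)+\tfrac12\sum_iy_i\pi_i\|\tilde\xi_i\|^2\\
&\le p^\top Q(y)m-(2\nu-\lambda)E.
\end{aligned}\tag{10}$$
By (9), the variance of $m$ under $x^\theta$ satisfies
$$\sum_ix_i^\theta(m_i-m^\top x^\theta)^2\le\sum_ix_i^\theta(C\tilde\xi_i)^2\le4\gamma E.\tag{11}$$
The function $\varphi(\theta)=p^\top x^\theta$ has $\varphi'(0)=p^\top Q(y)m$ and
$$\varphi''(\theta)=\sum_ix_i^\theta(p_i-p^\top x^\theta)(m_i-m^\top x^\theta)^2 .$$
Hence $|\varphi''|\le4\gamma\lambda E$, and Taylor's formula gives $p^\top Q(y)m\le p^\top(x-y)+2\gamma\lambda E$. Substituting into (10),
$$\dot E\le p^\top(x-y)-(2\nu-K\lambda)E\le p^\top(x-y)-\alpha E.\tag{12}$$
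If $\xi(0)=0$, integration gives $\int_0^Tp^\top(x-y)\,dt\ge0$. With (2), this proves part 1.

*Step 3: Convergence.* Let $x^*$ be a Nash equilibrium. By (2), (5), and (12),
$$\tfrac d{dt}\big(D(x^*\|y)+E\big)\le-\alpha E$$
for large $t$, so $E$ is integrable.

Put $w_i=y_i\tilde\xi_i$. The pair $(y,\tilde\xi)$ is bounded and solves the autonomous system formed by (2) and
$$\dot{\tilde\xi}_i=(A-\mu I)\tilde\xi_i+B\pi_i-\sum_l\pi_lw_l .$$
Since $x_i$ is proportional to $y_i\exp(C\tilde\xi_i)$, the right-hand side is continuous up to the boundary of $\Delta_n$. Barbalat's lemma gives $E\to0$. Then $w_i\to0$, because $\|w_i\|^2\le2E$, and a second application gives $\dot w_i\to0$. Now
$$\dot w_i=\big(A+(\pi_i-\mu)I\big)w_i+B\dot y_i-y_i\sum_l\pi_lw_l ,$$
and $B\ne0$, so $\dot y\to0$.

Finally, $\partial_\theta x_i^\theta=x_i^\theta(m_i-m^\top x^\theta)$. The Cauchy–Schwarz inequality and (11) give $\|x-y\|_1\le\sqrt{4\gamma E}\to0$. Lemma 1 now applies. ∎

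**Corollary 1.** Let $h$ be strictly passive with margin $\alpha$. The unmodified dynamics (1) converge to a Nash equilibrium from every initial state in every contractive game with
$$\max_{x\in\Delta_n}\mathrm{osc}(F(x))\le\frac{\alpha}{1+2\gamma}.$$

*Proof.* In such a game $\mu\equiv0$. ∎

Scaling a game does not change its equilibria. Thus, for payoffs in $[0,1]$, the cascade of $\beta(1/s+h(s))$ with the softmax converges globally for every learning rate $0<\beta\le\alpha/(1+2\gamma)$. This bound involves neither $n$ nor the smoothness of $F$.

**Example 1.** The resonant predictor $h(s)=(s+1)/((s+1)^2+\omega_0^2)$ has $\alpha=\gamma=1$. The learning rate $1/3$ therefore works for every frequency $\omega_0$.

### B. Passive predictors

Without a margin, the variation of $Q(y)$ cannot be absorbed as in (12). We instead split the gain between the input and the output of the predictor:
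$$\begin{aligned}
\dot r&=p,& y&=\sigma(r),\\
\dot\xi_i&=A\xi_i+Bu_i-\|\xi_i\|^2\xi_i,& \eta_i&=C\xi_i,\\
u_i&=\frac{y_i\pi_i}{\sqrt{y_i+4\eta_i^2}},& m_i&=\frac{\eta_i}{\sqrt{y_i+4\eta_i^2}},\\
x&=y+Q(y)m .
\end{aligned}\tag{13}$$
Since $|m_i|<1/2$ and $x_i=y_i(1+m_i-y^\top m)$, we have $x\in\mathrm{Int}(\Delta_n)$ and $x\le2y$. The model is analytic, has as many states as (1), and uses no information about the game.

**Theorem 2.** For every passive predictor $h$:

1. The dynamics (13) have the local response (3) at every rest state.
2. They dominate RD.
3. In every contractive game and from every initial state, $x(t)$ converges to a Nash equilibrium. For each Nash equilibrium $x^*$, the point $(y,\xi)=(x^*,0)$ is Lyapunov stable.

*Proof.* Let $Y=\mathrm{diag}(y)$ and $Q=Q(y)$. Linearizing at $(y,0)$ gives
$$\delta y=\tfrac1sQ\,\delta p,\qquad \delta u=Y^{-1/2}Q\,\delta p,\qquad \delta m=h(s)Y^{-1/2}\delta u,\qquad \delta x=\delta y+Q\,\delta m .$$
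Part 1 follows from $QY^{-1}Q=Q$.

The two gains in (13) are matched so that
$$p^\top(x-y)=\sum_iy_i\pi_im_i=\sum_iu_i\eta_i .$$
By (6), the function $E=\frac12\sum_i\|\xi_i\|^2$ therefore satisfies
$$\dot E\le p^\top(x-y)-\sum_i\|\xi_i\|^4.\tag{14}$$
This shows that solutions exist for all time, and integrating it proves part 2.

For part 3, combine (2), (5), and (14):
$$\tfrac d{dt}\big(D(x^*\|y)+E\big)\le-\sum_i\|\xi_i\|^4 .$$
This proves stability. It also shows that $\xi$ is bounded and $\sum_i\|\xi_i\|^4$ is integrable.

We have $|u_i|\le\sqrt{y_i}\,|\pi_i|$ and $|y_im_i|\le\sqrt{y_i}\,|\eta_i|$. Hence the closed-loop equations for $(y,\xi)$ extend continuously to the boundary of $\Delta_n$. Barbalat's lemma gives $\xi\to0$ and then $\dot\xi\to0$. Since $B\ne0$, it follows that $u\to0$. Thus $E\to0$, $x-y\to0$, and $\dot y_i=u_i\sqrt{y_i+4\eta_i^2}\to0$. Lemma 1 completes the proof. ∎

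**Remark 1.** Both theorems hold for contractive games on a product of simplices, including two-player zero-sum games. Each population may use its own predictor and either realization, provided its predictor meets the corresponding hypothesis. The proofs are unchanged after summing $D$ and $E$ over populations and computing $\pi_i$ and $\phi_i$ within the population of $i$.

## V. Passivity and Mirror Structure of No-Regret Learning Dynamics

Both constructions consist of a mirror dynamics and a passive correction. We now show that no regret forces this structure in a class of models that presupposes neither scores nor a regularizer. Adding a multiple of $\mathbf 1$ to $p$ does not affect regret, so from here on we identify $p$ with its projection on $\mathcal Z$.

Consider a smooth model
$$\dot y=f(y,\xi,p),\qquad\dot\xi=g(y,\xi,p),\qquad x=X(y,\xi)\in\Delta_n\tag{15}$$
on $\mathrm{Int}(\Delta_n)\times\mathbb R^d$, whose solutions exist for all time under every payoff signal. Suppose that, for every $y$:

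- **(A1)** $f(y,0,0)=0$, $g(y,0,0)=0$, and $X(y,0)=y$.
- **(A2)** The matrix $A_y=\partial_\xi g(y,0,0)$ is Hurwitz.

With all derivatives taken at $\xi=0$ and $p=0$, put
$$B_y=\partial_pg,\qquad M_y=(\partial_\xi f)A_y^{-1},\qquad R(y)=\partial_pf-M_yB_y,\qquad C_y=\partial_\xi X+M_y .$$
In the linearization, $\delta y-M_y\delta\xi$ has derivative $R(y)\delta p$. The local response is therefore
$$\frac{R(y)}s+H_y(s),\qquad H_y(s)=C_y(sI-A_y)^{-1}B_y.\tag{16}$$
We call $\dot y=R(y)p$ the *slow dynamics*. The last assumption is that they are positively correlated with payoffs:

- **(A3)** $p^\top R(y)p>0$ for all nonzero $p\in\mathcal Z$.

Symmetry of $R$ is not assumed.

**Definition 4 (Regular model).** The model (15) is *regular* if it satisfies (A1)–(A3). It *settles* if, under $p\equiv0$, every trajectory converges to a rest state.

When $h$ is asymptotically stable, (1) and (13) are regular and settle, with $R=Q$. Models with time-varying learning rates or additional integrators fall outside this class.

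**Theorem 3.** Suppose that a regular model has no regret. Then:

1. There is a smooth $\psi$ with $\nabla^2\psi\succ0$ such that $R=(\nabla^2\psi)^{-1}$.
2. The transfer matrix $H_y$ is passive for every $y$.
3. If the model settles, it dominates the mirror dynamics of $\psi$. Moreover, from the rest state $(y_0,0)$,
$$\sup_{p,\,T}\ \mathrm{Reg}_T(\bar x)=D_\psi(\bar x,y_0)\qquad\text{for all }\bar x\in\mathrm{Int}(\Delta_n).$$

Conversely, a model that dominates a mirror dynamics has no regret.

The proof drives the model around cycles. We first show that slow payoffs can steer it along any path.

**Lemma 2.** A regular model has the following properties.

(a) Let $p\equiv0$. From every state close enough to $(y_0,0)$, the trajectory converges to a rest state. That rest state tends to $(y_0,0)$ as the initial state does.

(b) Let $c:[0,1]\to\mathrm{Int}(\Delta_n)$ be smooth. Start at $(c(0),0)$ and apply
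$$p(t)=\varepsilon R(c(\varepsilon t))^{-1}c'(\varepsilon t),\qquad 0\le t\le1/\varepsilon .$$
Then the state stays within $O(\varepsilon)$ of $(c(\varepsilon t),0)$ as $\varepsilon\to0$.

*Proof.* Fix a compact neighborhood $\mathcal K\subset\mathrm{Int}(\Delta_n)$ of $y_0$ or of the path. Let $S_y\succ0$ solve $A_y^\top S_y+S_yA_y=-I$. It depends smoothly on $y$. For $y\in\mathcal K$ and small $\xi$ and $p$, we have $\dot y=O(\|\xi\|+\|p\|)$ and
$$\tfrac d{dt}(\xi^\top S_y\xi)\le-\|\xi\|^2+O\big(\|\xi\|\|p\|+\|\xi\|^3\big).$$
Hence there are $k_1,k_2>0$ such that, for small $\xi(0)$ and $p$ and while $y\in\mathcal K$,
$$\|\xi(t)\|\le k_1\big(e^{-k_2t}\|\xi(0)\|+\sup\|p\|\big).$$

In case (a), this gives $\int\|\dot y\|\,dt=O(\|\xi(0)\|)$. So $y$ remains in $\mathcal K$ and converges to a point near $y_0$.

In case (b), $\xi=O(\varepsilon)$. The variable $\hat y=y-M_y\xi$ satisfies $\hat y=y+O(\varepsilon)$ and $\dot{\hat y}=R(y)p+O(\varepsilon^2)$. The error $v=\hat y-c(\varepsilon t)$ therefore obeys $v(0)=0$ and $\|\dot v\|=O(\varepsilon\|v\|+\varepsilon^2)$. Grönwall's inequality gives $v=O(\varepsilon)$ on $[0,1/\varepsilon]$, which also keeps $y$ in $\mathcal K$. ∎

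Fix $\bar x\in\Delta_n$. Say that a state $\zeta$ *reaches* $\zeta'$ *with regret* $\rho$ if there is a sequence of signals on finite intervals which, applied from $\zeta$, have final states tending to $\zeta'$ and regrets against $\bar x$ tending to $\rho$.

This relation is transitive, and the regrets add. To see this, fix a signal for the second leg. By continuous dependence on the initial state, its outcome changes arbitrarily little if the first leg is accurate enough.

By Lemma 2(b), the state $(c(0),0)$ reaches $(c(1),0)$ with regret $\int_c\Omega_{\bar x}$, where
$$\Omega_{\bar x}=(\bar x-y)^\top R(y)^{-1}dy.\tag{17}$$
Transitivity extends this to piecewise smooth paths.

**Lemma 3.** If a regular model has no regret and a rest state $\zeta_0$ reaches itself with regret $\rho$, then $\rho\le0$.

*Proof.* Suppose $\rho>0$. There is an open neighborhood $U_1$ of $\zeta_0$ whose points all reach $\zeta_0$ with regret greater than $-\rho/4$. Indeed, by Lemma 2, zero payoffs lead to a nearby rest state at zero regret, and a short segment leads from there to $\zeta_0$.

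Choose a signal that takes $\zeta_0$ into $U_1$ with regret greater than $\rho/2$. It does the same from every point of some compact neighborhood $U$ of $\zeta_0$. Thus each point of $U$ has a signal that takes it into the interior of $U$ with regret greater than $\rho/4$. That signal also works for nearby points, so by compactness finitely many signals suffice for all of $U$.

Starting at $\zeta_0$, concatenate these signals, each time choosing one that works for the current state. The result is bounded and piecewise continuous. Its stages have durations bounded above and away from zero, and each adds at least $\rho/4$ to the regret. This contradicts no regret. ∎

*Proof of Theorem 3.*

*Step 1: The potential.* Apply Lemma 3 to a closed path and to its reverse. The integral of (17) over every closed path is then zero, so $\Omega_{\bar x}$ is exact for every $\bar x$.

Subtracting two such forms shows that $v^\top R^{-1}dy$ is exact for every $v\in\mathcal Z$. Hence $R^{-1}$ is the Jacobian of a smooth map $z:\mathrm{Int}(\Delta_n)\to\mathcal Z$. Since
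$$\Omega_{\bar x}=d\big[(\bar x-y)^\top z\big]+z^\top dy,$$
the form $z^\top dy$ is also exact, so $z=\nabla\psi$ for a smooth $\psi$. Then $R^{-1}=\nabla^2\psi$ is symmetric, and it is positive definite by (A3). This proves part 1. It also gives
$$\Omega_{\bar x}=d\ell,\qquad \ell(y)=\psi(y)+(\bar x-y)^\top\nabla\psi(y).$$

*Step 2: The regret bound.* Start at $(y_0,0)$ and apply any signal on $[0,T]$. Suppose that, under zero payoffs afterwards, the state converges to a rest state $(y_1,0)$. Close the cycle with a slow path from $y_1$ to $y_0$. Lemma 3 gives
$$\mathrm{Reg}_T(\bar x)+\ell(y_0)-\ell(y_1)\le0 .$$
For interior $\bar x$, convexity gives $\ell(y_1)\le\psi(\bar x)$. Therefore
$$\mathrm{Reg}_T(\bar x)\le D_\psi(\bar x,y_0).\tag{18}$$

If the model settles, (18) holds for all signals. By (4), this is the same as dominance over the mirror dynamics. Slow steering from $y_0$ to $\bar x$ has regret tending to $\ell(\bar x)-\ell(y_0)=D_\psi(\bar x,y_0)$, so the bound is sharp. This proves part 3.

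*Step 3: Passivity.* Fix a signal $p$ on $[0,T]$ and apply $\varepsilon p$ from $(y_0,0)$. For small $\varepsilon$, Lemma 2(a) supplies the hypothesis of Step 2, whether or not the model settles. Take $\bar x=y_0$ in (18), divide by $\varepsilon^2$, and let $\varepsilon\to0$. This gives
$$\int_0^Tp^\top\delta x\,dt\ge0,$$
where $\delta x$ is the output of the linearization.

Now take $p=\mathrm{Re}(ve^{j\omega t})$, with $v$ in the complexification of $\mathcal Z$ and $\omega\ne0$. Dividing by $T$ and letting $T\to\infty$ yields
$$\mathrm{Re}\;v^*\Big(\frac{R(y_0)}{j\omega}+H_{y_0}(j\omega)\Big)v\ge0 .$$
The first term contributes zero because $R$ is symmetric. The case $\omega=0$ follows by continuity. This proves part 2.

*Step 4: The converse.* By (4), dominance gives (18) for interior $\bar x$. Boundary points follow from $|\mathrm{Reg}_T(\bar x)-\mathrm{Reg}_T(\bar x')|\le T\|\bar x-\bar x'\|\sup\|p\|$. ∎

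**Remark 2.** Consider any regular settling model whose slow dynamics are RD. Either some bounded payoff signal gives it linear regret, or it dominates RD. In the second case, its worst-case regret from the uniform strategy is exactly $\log n$, whatever its order and nonlinear terms.

**Example 2.** Take RD on the path graph $1$–$2$–$3$, in which only adjacent strategies exchange mass [19]:
$$\dot y_1=y_1y_2(p_1-p_2),\qquad\dot y_3=y_3y_2(p_3-p_2).$$
Here $(1,-1,0)R^{-1}dy=dy_1/(y_1y_2)$. This form is not closed, so $R^{-1}$ is not a Hessian. By Theorem 3, every regular model with these slow dynamics suffers linear regret against some bounded signal, whatever auxiliary states it uses.

## VI. Synthesis of Learning Dynamics from the Local Response

We now realize prescribed responses (16), allowing matrix predictors that depend on the strategy. Strict passivity is stated in its Kalman–Yakubovich–Popov form [18, Lemma 6.3].

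**Theorem 4.** Let $\psi$ be smooth and steep with $\nabla^2\psi\succ0$. Let $(A_y,B_y,C_y)$ depend smoothly on $y$, with $B_y:\mathcal Z\to\mathbb R^d$ injective. Suppose that for each $y$ there is $P\succ0$ with
$$A_y^\top P+PA_y\prec0,\qquad PB_y=C_y^\top.\tag{19}$$
Then some regular, settling, no-regret model with $d$ auxiliary states has the local response (16) with $R=(\nabla^2\psi)^{-1}$. It converges to a Nash equilibrium from every initial state in every contractive game that has an interior equilibrium.

*Proof.* We first choose $P$ smoothly. By (19), $G_y=C_yB_y$ is symmetric and positive definite. Let $P_0$ solve (19) at $y_0$, and define
$$\Pi_y=I-B_yG_y^{-1}C_y,\qquad P_y=C_y^\top G_y^{-1}C_y+\Pi_y^\top P_0\Pi_y .$$
Then $P_yB_y=C_y^\top$ for all $y$, and $P_{y_0}=P_0$. So $P_y$ is a positive definite solution of (19) near $y_0$. The constraints are convex in $P$, so a partition of unity gives a smooth solution on all of $\mathrm{Int}(\Delta_n)$.

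A similarity transformation by the square root of this solution leaves $H_y$ unchanged. We may therefore assume $C_y=B_y^\top$ and $A_y+A_y^\top\prec0$. Define
$$\begin{aligned}
&\dot r=p,\qquad y=(\nabla\psi)^{-1}(r),\qquad\dot\xi=A_y\xi+\chi B_yp,\\
&x=y+\chi B_y^\top\xi,\qquad \chi=\Big(1+\sum_i(B_y^\top\xi)_i^2/y_i^2\Big)^{-1/2}.
\end{aligned}$$
Then $x-y\in\mathcal Z$ and $|x_i-y_i|<y_i$, so $x\in\mathrm{Int}(\Delta_n)$. On bounded time intervals $y$ stays in a compact subset of $\mathrm{Int}(\Delta_n)$, so solutions exist for all time. Since $\chi=1$ at $\xi=0$, the model is regular and has the required response. It settles because, under zero payoffs, $y$ is constant and $A_y$ is Hurwitz.

For interior $\bar x$,
$$\tfrac d{dt}\Big(D_\psi(\bar x,y)+\tfrac12\|\xi\|^2\Big)=p^\top(x-\bar x)+\xi^\top A_y\xi.\tag{20}$$
This gives (18), and hence no regret.

Finally, let $x^*$ be an interior equilibrium of a contractive game. The function $D_\psi(x^*,y)=\psi(x^*)+\psi^*(r)-r^\top x^*$ grows at least linearly in $\|r\|$, because $\psi$ is bounded on a ball around $x^*$. By (5) and (20), the state stays in a compact set and $\|\xi\|^2$ is integrable.

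Barbalat's lemma gives $\xi\to0$ and $\dot\xi\to0$. Injectivity of $B_y$ then gives $p\to0$ in $\mathcal Z$. Any limit point $\bar y$ of $y$ is thus an interior Nash equilibrium. With $\bar x=\bar y$, the storage function in (20) is nonincreasing and tends to zero along a sequence of times. Therefore $x\to\bar y$. ∎

For the scalar predictors of [8], no strictness is needed.

**Corollary 2.** Let $n\ge3$ and let $h$ be an asymptotically stable predictor. The following are equivalent.

1. $h$ is passive.
2. Some regular model with local response (3) has no regret.
3. Some regular model with local response (3) dominates RD.
4. Some regular model with local response (3) converges to a Nash equilibrium from every initial state in every contractive game, and its interior Nash rest states are Lyapunov stable.

*Proof.* Theorem 2 shows that statement 1 implies statements 3 and 4. Theorem 3 shows that 3 implies 2 and that 2 implies 1.

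If $h$ is not passive, [9, Theorem 1] provides a strictly contractive matrix game $F$ with an interior equilibrium $x^*$ at which the linearization of (1) has an eigenvalue with positive real part. This eigenvalue is a root of $\det\big(I-(1/s+h(s))Q(x^*)F\big)$. It is therefore a closed-loop eigenvalue of every model with the response (3), and statement 4 fails. ∎

## VII. Conclusion

Every nonzero passive predictor can be realized by learning dynamics that keep its local response, dominate RD, and converge in all continuous contractive games. For strictly passive predictors and small learning rates, the original linear cascade already converges globally. Conversely, no regret forces a regular model to have mirror slow dynamics and a passive predictor, and for settling models it forces dominance as well. Two questions remain: convergence rates that hold uniformly over games, and a version of the converse for models with additional integrators.
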